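# Learning Sparse Causal Models from Data is as Hard as Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen, Mooij and Heskes showed that a causal model of node degree $k$ over $N$ observed variables can be learned from $O(N^{2(k+2)})$ calls to an independence oracle, even with latent variables. This article shows that, under a standard hardness assumption, the polynomial bound does not survive when the oracle is replaced by data. At degree four, deciding one given edge from samples is as hard as learning parity with noise in dimension $N-2$. This holds even if the variables take a constant number of values, every edge has constant strength, and every dependence in the graph, of any order, carries $\Omega(N^{-4})$ bits. For statistical query algorithms the lower bound is exponential and unconditional. At degree five, with $O(\log N)$-bit variables, it is hard even to narrow the skeleton down to $o(N^2)$ candidate edges. The obstacle is computational: without selection bias, polynomially many samples suffice. All lower bounds come from one construction, in which the two ends of a *D*-sep link imitate a latent confounder.

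## 1 Preliminaries

We follow the terminology of Richardson and Spirtes (2002). The lower bounds do not need selection bias, so all graphs have only directed and bidirected edges. Sums of bits are modulo 2, and information is measured in bits.

### 1.1 Graphs and models

A mixed graph $\mathcal M$ is *ancestral* if it has no directed cycle and no bidirected edge between a node and one of its ancestors. We write $An(\mathbf X)$ for $\mathbf X$ together with its ancestors, and $\mathcal M[\mathbf A]$ for the subgraph induced by $\mathbf A$. A set $\mathbf A$ is *ancestral* if $An(\mathbf A)=\mathbf A$. Its *sinks* are its nodes without a child in $\mathbf A$. A *district* is a connected component of the bidirected part of a graph.

An interior node of a path is a *collider* if both its edges on the path point into it, and a *noncollider* otherwise. Two nodes outside $\mathbf Z$ are *m-connected* given $\mathbf Z$ if some path between them has all colliders in $An(\mathbf Z)$ and no noncollider in $\mathbf Z$. Otherwise $\mathbf Z$ *separates* them. An ancestral graph is *maximal* (a MAG) if every nonadjacent pair can be separated.

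A nonadjacent pair $(X,Y)$ in a MAG is a ***D*-sep link** if every separating set contains a node adjacent to neither $X$ nor $Y$. Neither end of such a link is an ancestor of the other (Claassen et al., 2014, Lemma 3). Adding the edge $X\leftrightarrow Y$ therefore gives an ancestral graph, which we denote by $\mathcal M^+$.

**Definition 1.** In a **model** of an ancestral graph, each bidirected edge carries an independent latent variable. Each node computes its value from the values of its parents, the latents on its edges, and private randomness. A node **shows** the components of its value, and **knows** whatever it can compute from its inputs.

In words: a model is a causal DAG in which every latent has no parents and two children. Every separation in the graph is then an independence in the observed distribution. The model is *faithful* if the converse holds too. We use two quantitative versions of this condition, in the spirit of strong faithfulness (Zhang and Spirtes, 2003).

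**Definition 2.** The **edge strength** of a distribution with respect to a graph is the minimum of $I(U;V\mid\mathbf Z)$ over all adjacent $U,V$ and all sets $\mathbf Z$ of other nodes. The **margin** is the minimum over all $U,V,\mathbf Z$ such that $U$ and $V$ are m-connected given $\mathbf Z$.

Neither definition restricts the size of $\mathbf Z$.

### 1.2 Separation and information properties

We need two facts about ancestral graphs.

**Lemma 1.** In an ancestral graph $\mathcal M$:

1. $U$ and $V$ are m-connected given $\mathbf Z$ iff they are joined by a path in $\mathcal M[An(\{U,V\}\cup\mathbf Z)]$ with no noncollider in $\mathbf Z$.
2. $\mathcal M$ is maximal iff no two nonadjacent nodes are joined by a bidirected path on which every interior node is an ancestor of an endpoint.

*Proof.* See Richardson and Spirtes (2002): Lemmas 3.13 and 3.14 for (1), and Theorem 4.2 and Lemma 4.5 for (2). ∎

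In the *product* $P\otimes P'$ of two distributions, we sample both independently and let each node show its pair of values. A product of models of $\mathcal M$ is a model of $\mathcal M$.

**Lemma 2.**

1. $I(U;V\mid\mathbf Z)$ is additive over products.
2. Let $E$ be the intersection of three events, determined by the values of $U$, $V$ and $\mathbf Z$ respectively. Then $I(U;V\mid\mathbf Z)\ge \Pr(E)\,I(U;V\mid\mathbf Z,E)$.

*Proof.* Part (1) is additivity of entropy. For (2), let $\alpha,\beta$ be the indicators of the first two events. The chain rule gives
$$I(U;V\mid\mathbf Z)\ge I(U;V\mid\mathbf Z,\alpha)\ge I(U;V\mid\mathbf Z,\alpha,\beta).$$
The last quantity is an average of nonnegative terms. Keep only those on $E$. ∎

### 1.3 Oracles versus data

For a key $\sigma\in\{0,1\}^t$, let $\Pi_\sigma$ be the law of $(\xi,b)$, where $\xi\in\{0,1\}^t$ is uniform, $b=\langle\sigma,\xi\rangle+\eta$, and the independent noise bit $\eta$ equals 1 with probability $1/10$. Let $\Pi^+$ be uniform on $\{0,1\}^{t+1}$.

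*Learning parity with noise* (LPN), in its decision form, asks to distinguish samples of $\Pi_\sigma$, for a uniformly random unknown key, from samples of $\Pi^+$. The *LPN assumption* states that no randomized polynomial-time algorithm does so with constant advantage (Blum et al., 1993). The best known running time is $2^{O(t/\log t)}$ (Blum et al., 2003).

Without latent variables, passing from an oracle to data is routine. Every nonadjacent pair is then separated by at most $k$ nodes, so it suffices to estimate the marginals on $k+2$ variables. For fixed degree, alphabet and edge strength, this yields the skeleton in polynomial time from $O(\log N)$ samples.

With latent variables, the FCI+ algorithm of Claassen et al. (2013) may condition on large sets. Its authors note the resulting loss of statistical power, and they ask whether a polynomial score-based method exists. One can avoid large sets by giving up completeness (Colombo et al., 2012; Kocaoglu, 2023). Hu and Evans (2024) give a polynomial score-based search under further restrictions on the graph.

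Known lower bounds do not settle whether such concessions are necessary. Those of Akbari et al. (2021) and Franquesa Monés et al. (2026) count oracle calls, and are polynomial for fixed degree. The sample bounds of Canonne et al. (2018) concern independence testing in unrestricted distributions.

Hiding a noisy parity in a generative model is an idea of Kearns et al. (1994), applied to hidden Markov models by Mossel and Roch (2006). There a hidden state runs through the whole system, so the MAG over the observed variables is dense. The parity bound of Bresler et al. (2019) for restricted Boltzmann machines is again polynomial for fixed degree. Our task is to hide a long parity while the MAG stays sparse and the margin stays large.

## 2 *D*-sep links as confounders

We first show that the ends of any *D*-sep link can agree on a bit that is hidden from every set of nodes that cannot separate them. We then make this bit pseudorandom given all other nodes, and finally add a large margin.

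### 2.1 Sharing a hidden bit

We put bits on edges and let each node add up the bits around it. This masking device comes from Chaum's (1988) dining cryptographers protocol.

Let $\mathbf A$ be an ancestral set containing distinct nodes $X,Y$, and label each edge of $\mathcal M[\mathbf A]$ with a bit. The *weight* $w_U$ of a node $U\in\mathbf A$ is the sum of the labels on its edges.

For each non-sink of $\mathbf A$, fix one child in $\mathbf A$ as its *successor*. The *running sum* $c_U$ is the sum of the running sums of the nodes with successor $U$, plus $w_U$ if $U\notin\{X,Y\}$. Every label occurs in two weights, and every weight other than $w_X,w_Y$ reaches exactly one sink. Hence
$$w_X+w_Y+\sum_{U\text{ sink of }\mathbf A}c_U=0.\tag{1}$$

**Definition 3.** In the **free model** $F(X,Y,\mathbf A)$ the labels are independent fair bits. The label of a bidirected edge is its latent. The label of a directed edge is drawn and shown by its tail. Every node in $\mathbf A$ also shows its running sum, and the nodes outside $\mathbf A$ are constant. In the variant $F^*(X,Y,\mathbf A)$, the nodes $X$ and $Y$ additionally show their weights.

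Each node knows the labels of its edges, so these are models of $\mathcal M$. A connecting path hides the weight of $X$:

**Lemma 3.** Let $X,Y$ be m-connected given $\mathbf Z$, and let $\mathbf A=An(\{X,Y\}\cup\mathbf Z)$. Then:

1. $w_X$ is a fair bit, independent of the collection consisting of all running sums and all labels shown by $\mathbf Z$.
2. $I(X;Y\mid\mathbf Z)\ge1$ in $F^*(X,Y,\mathbf A)$.

*Proof.* (1) Take a path as in Lemma 1(1) and flip all its labels. This map preserves the distribution of the labels. It flips $w_X$ and $w_Y$ and no other weight, so it changes no running sum. The tail of a directed edge on the path is an endpoint or a noncollider, and so is not in $\mathbf Z$. Therefore no label shown by $\mathbf Z$ changes.

(2) All sinks of $\mathbf A$ lie in $\{X,Y\}\cup\mathbf Z$. Let $f$ be $w_X$ plus the running sums of the sinks other than $Y$. Then $f$ is a function of the values of $X$ and $\mathbf Z$. By equation (1) it is also a function of the value of $Y$. By part (1) it is a fair bit given $\mathbf Z$. So $I(X;Y\mid\mathbf Z)\ge H(f\mid\mathbf Z)=1$. ∎

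Taking the product of the models $F^*$ over all m-connected triples shows that every ancestral graph has a faithful model whose latents are strings of fair bits.

We can already rule out every method that examines only small sets of variables, whatever statistics it computes from them.

**Theorem 1.** Let $(X,Y)$ be a *D*-sep link in a MAG $\mathcal M$. There are faithful models of $\mathcal M$ and of $\mathcal M^+$, with finite alphabets, that have the same marginal on every set of nodes that contains no separating set for $X$ and $Y$ in $\mathcal M$.

*Proof.* Let $\mathbf A=An(\{X,Y\})$, whose sinks are $X$ and $Y$. By (1), in $F(X,Y,\mathbf A)$ both nodes know the bit
$$g=w_X+c_X=w_Y+c_Y.\tag{2}$$
Suppose $\mathbf S$ contains no separating set. Then $X,Y$ are m-connected given $\mathbf Z=(\mathbf S\cap\mathbf A)\setminus\{X,Y\}$. The nodes $X$ and $Y$ show only their running sums. By Lemma 3(1), $g$ is therefore a fair bit, independent of everything shown by $\mathbf S$.

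Let $Q$ be a faithful model of $\mathcal M^+$ whose latent on $X\leftrightarrow Y$ consists of $m$ fair bits. Let $P^+$ be the product of $Q$ and $m$ copies of $F(X,Y,\mathbf A)$. Obtain $P$ from $P^+$ by letting $X$ and $Y$ use their $m$ bits $g$ in place of that latent.

Then $P$ is a model of $\mathcal M$. By the independence just shown, it agrees with $P^+$ on $\mathbf S$. Multiplying both by the same faithful model of $\mathcal M$ makes each faithful to its own graph. ∎

The sizes involved are nearly optimal. If the smallest separating set has $s$ nodes, then the two models agree on all sets of $s-1$ nodes, while any two faithful models must differ on some set of $s+2$ nodes.

### 2.2 Hiding a parity

An observer who sees all nodes can recover the bit $g$ by linear algebra. To prevent this we make it depend on an unknown key and add noise.

**Definition 4.** Let $(X,Y)$ be a nonadjacent pair in a MAG $\mathcal M$, with neither an ancestor of the other. Let $\mathbf A=An(\{X,Y\})$, and let $\mathbf D_X,\mathbf D_Y$ be the districts of $X,Y$ in $\mathcal M[\mathbf A]$. A node is a **pivot** if, for each of these two districts, it is a member or a parent of a member.

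The two districts are distinct by Lemma 1(2), so $X$ and $Y$ are not pivots. A pivot is the only noncollider on some path from $X$ to $Y$ in $\mathcal M[\mathbf A]$. By Lemma 1(1) it therefore belongs to every separating set.

Each pivot can hold one bit of the key:

**Lemma 4.** Let $(X,Y)$ be a *D*-sep link with pivots $Z_1,\dots,Z_t$. There are models $K_\sigma$ of $\mathcal M$, for $\sigma\in\{0,1\}^t$, and a model $K^+$ of $\mathcal M^+$, with at most two bits per variable, such that:

1. In $K^+$, $I(X;Y\mid\mathbf Z)>1/25$ for every $\mathbf Z$.
2. A single randomized polynomial-time map sends $\Pi_\sigma$ to $K_\sigma$ for every $\sigma$, and sends $\Pi^+$ to $K^+$.

*Proof.* *Step 1: define $K_\sigma$.* Each pivot $Z_l$ draws and shows a fair bit $\xi_l$. Label the edges of $\mathcal M[\mathbf A]$ as follows.

- Each bidirected edge inside $\mathbf D_X$ or $\mathbf D_Y$ gets a fair latent bit.
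- For each pivot $Z_l$, and each of the two districts that does not contain it, one directed edge from $Z_l$ into that district gets the label $\sigma_l\xi_l$.
- All other edges get the label 0.

The key is built into the mechanisms, so both ends of each edge know its label. The labels are not shown. Every node of $\mathbf A\setminus\{X,Y\}$ shows its running sum, and nodes outside $\mathbf A$ are constant.

Both $X$ and $Y$ know the bit $g$ of (2). They show $g+\eta_X$ and $g+\eta_Y$ respectively, where $\eta_X,\eta_Y$ are private bits equal to 1 with probability $1/4$.

*Step 2: compute the distribution.* A node of $\mathbf A$ outside the two districts has weight 0: if it is a pivot, its two labels $\sigma_l\xi_l$ cancel.

Given $\xi$, the weights on $(\mathbf D_X\cup\mathbf D_Y)\setminus\{X,Y\}$ are independent fair bits. Indeed, flipping the labels on a bidirected path from such a node to $X$ or $Y$ flips its weight and none of the others. Hence the joint law of $\xi$ and $(w_U)_{U\ne X,Y}$ does not depend on $\sigma$. These bits determine all running sums, and hence all values except those of $X$ and $Y$.

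Among the edges chosen for a pivot, exactly one has exactly one end in $\mathbf D_X$. Therefore $\sum_{U\in\mathbf D_X}w_U=\langle\sigma,\xi\rangle$, and
$$g=\langle\sigma,\xi\rangle+d,\qquad\text{where } d=c_X+\sum_{U\in\mathbf D_X\setminus\{X\}}w_U .$$
The offset $d$ can be computed from $(w_U)_{U\neq X,Y}$ without the key.

*Step 3: define $K^+$.* Take the zero key, and replace $g$ by a fair latent bit on $X\leftrightarrow Y$. The values of $X$ and $Y$ are now jointly independent of all other values. They are fair bits that differ with probability $3/8$. So $I(X;Y\mid\mathbf Z)=1-H_2(3/8)>0.045$, where $H_2$ is the binary entropy.

*Step 4: construct the map.* Given $(\xi,b)$, sample the weights $(w_U)_{U\ne X,Y}$ as in Step 2, and compute the running sums and $d$. With probability $5/8$, give both $X$ and $Y$ the value $b+d$. Otherwise give them the values $(0,1)$ or $(1,0)$, with equal probability.

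In $K_\sigma$ we have $\Pr(\eta_X=\eta_Y)=5/8$. Given equality, the common noise bit is 1 with probability $1/10$. Given inequality, the two outcomes are equally likely. So the map sends $\Pi_\sigma$ to $K_\sigma$. Under $\Pi^+$, the bit $b+d$ is fair and independent of $\xi$ and the sampled weights, so the map yields $K^+$. ∎

The models $K_\sigma$ need not be faithful. To repair this we multiply them by models that do not involve the key. The first is the *edge model* $G$ of $\mathcal M$, in which each edge carries its own fair bit, shown by both endpoints. It has edge strength 1. A large margin takes more work, and for this we choose a particular graph.

### 2.3 Building the ladder

**Definition 5.** For $N=2n\ge6$, the **ladder** $\mathcal L$ has nodes $X_j,Y_j$ on *levels* $j=1,\dots,n$. For each $j<n$ it has the edges
$$X_j\to X_{j+1},\qquad Y_j\to Y_{j+1},\qquad X_j\leftrightarrow Y_{j+1},\qquad Y_j\leftrightarrow X_{j+1}.$$
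The graph $\mathcal L^+$ has the additional edge $X_n\leftrightarrow Y_n$.

In words: there are two directed chains, and two districts that zigzag between them with one node on each level.

**Lemma 5.**

1. $\mathcal L$ and $\mathcal L^+$ are MAGs of degree four.
2. $(X_n,Y_n)$ is a *D*-sep link in $\mathcal L$, and all other $N-2$ nodes are pivots.
3. If $\{U,V\}\ne\{X_n,Y_n\}$ and $U,V$ are m-connected given $\mathbf Z$ in $\mathcal L^+$, then the same holds in $\mathcal L$.

*Proof.* (1) Bidirected edges join different chains and directed paths stay within a chain, so both graphs are ancestral. For maximality we use Lemma 1(2).

A bidirected path in $\mathcal L$ with at least two edges runs from some level $i$ to a level $j\ge i+2$. Its node on level $j-1$ is not an ancestor of the end on level $i$, since $j-1>i$. It is not an ancestor of the other end either, since it lies on the other chain. In $\mathcal L^+$, a path with at least two edges that uses the new edge has a childless interior node.

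(2) Here $An(\{X_n,Y_n\})$ is the whole graph. Every node on a level $j<n$ lies in one district and has its child in the other, so it is a pivot. The pivot $X_1$ is adjacent to neither $X_n$ nor $Y_n$.

(3) Take a path in $\mathcal L^+$ as in Lemma 1(1). If it avoids the new edge we are done. Otherwise $An(\{U,V\}\cup\mathbf Z)$ contains $X_n$ and $Y_n$, and so contains every node. One of $U,V$, say $U$, is a pivot. It is thus a member, or a parent of a member, of the district of $V$ in $\mathcal L$. This gives a path from $U$ to $V$ in $\mathcal L$ without noncolliders, and Lemma 1(1) applies. ∎

The ladder has exponentially many m-connected triples but only $O(N^2)$ ancestral sets. By Lemma 3, $O(N^4)$ free models cover all the triples. Their product would need a huge alphabet, so we let the nodes choose among them at random.

**Lemma 6.** The ladder has a model $R$ with margin at least $(eN)^{-4}$, in which the number of values of each observed or latent variable is bounded by an absolute constant. It can be sampled in polynomial time.

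*Proof.* *Step 1: describe the free models locally.* Every ancestral set has the form
$$\mathbf A_{p,q}=\{X_1,\dots,X_p\}\cup\{Y_1,\dots,Y_q\},\qquad 0\le p,q\le n.$$
For distinct $U,V\in\mathbf A_{p,q}$, let $\ell=(\ell_1,\ell_2,\ell_3,\ell_4)$ list the level of $U$, the level of $V$, $p$ and $q$. The *type* of $(U,V,p,q)$ records the chains of $U$ and $V$ and the four numbers $\min(\ell_i,2)$. There are at most $4\cdot3^4$ types.

To play its part in $F^*(U,V,\mathbf A_{p,q})$, a node needs to know whether it is $U$ or $V$, whether it lies in $\mathbf A_{p,q}$, and which of its neighbours do. For a node on level $j$, all of this is determined by the type and the signs (negative, zero or positive) of the numbers $\ell_i-j$ and $\ell_i-(j-1)$.

*Step 2: choose the levels at random.* Fix a type. If it specifies $\ell_i\in\{0,1\}$, set $\hat\ell_i=\ell_i$. Call the other indices *open*.

For each open $i$ and each level $j\ge2$, introduce an independent flag that is raised with probability $\theta$, where $\theta$ is the power of two in $(1/N,2/N]$. This flag is part of the latent on $X_{j-1}\leftrightarrow Y_j$ and is shown by $X_{j-1}$. Both nodes on level $j$ therefore know it. Let $\hat\ell_i$ be the first level on which flag $i$ is raised, or $\infty$ if there is none.

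Both nodes on level $j$ show the four signs of $\hat\ell_i-j$. On level 1 these are fixed by the type. On later levels they follow from the flags and the signs shown by the parent.

Each node then acts as in Step 1, with $\hat\ell$ in place of $\ell$ and with labels independent of the flags. On inputs for which Step 1 prescribes nothing, it uses an arbitrary fixed rule. This defines a model of $\mathcal L$ with a constant number of bits per variable. Let $R$ be the product of these models over all types.

*Step 3: bound the margin.* Let $U,V$ be m-connected given $\mathbf Z$, with $An(\{U,V\}\cup\mathbf Z)=\mathbf A_{p,q}$. In the factor of $R$ for the corresponding type, consider the event $E=\{\hat\ell=\ell\}$. Each open index matches independently with probability at least $\theta(1-\theta)^{n-2}\ge1/(eN)$. So $\Pr(E)\ge(eN)^{-4}$.

For each open $i$, the set $\{U,V\}\cup\mathbf Z$ contains a node on level $\ell_i$, namely $U$, $V$, the sink $X_p$, or the sink $Y_q$. That node shows whether $\hat\ell_i=\ell_i$. Hence $E$ has the form required in Lemma 2(2).

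Given $E$, the signs are constant, and the factor is the product of $F^*(U,V,\mathbf A_{p,q})$ and a distribution of flags. Lemmas 2 and 3(2) now give $I(U;V\mid\mathbf Z)\ge(eN)^{-4}$ in $R$. ∎

### 2.4 Learning from data

We first show that a superpolynomial lower bound has to be computational. With enough time, polynomially many samples answer all independence queries at once, however complicated the latents are. The proof subsamples each latent, as in Newman's (1991) reduction of shared randomness.

**Theorem 2.** Fix $k$ and $a$, and let $0<\lambda\le1$. Let $P$ be generated by a causal DAG with arbitrary latent variables and no selection. Suppose that the $N$ observed variables take at most $a$ values each, that the MAG has degree at most $k$, and that the margin is at least $\lambda$. Then all conditional independences of $P$, and hence the equivalence class of the MAG, can be found with probability $9/10$ from $(N/\lambda)^{O(2^k)}$ samples.

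*Proof.* *Step 1: reduce to independent sources* (cf. Evans, 2016). Write each variable as a function of its parents and an independent noise, and substitute out the latent variables. Each observed node becomes a function of some observed nodes and some noises.

The observed nodes it reads are adjacent to it in the MAG. So are any two nodes that read the same noise. In both cases the pair is joined by a path with no colliders and only latent interior nodes, which no observed set can block.

Merge noises with the same readers into one *source*. Each source has at most $k+1$ readers, and each node reads at most $2^k$ sources.

*Step 2: shrink the sources.* Pick one source and fix the values of all the others. The observed vector is then determined by the values of that source's readers, so it takes at most $a^{k+1}$ values.

Replace the law of the source by the empirical law of $m$ independent draws. By Cauchy–Schwarz, the conditional law of the observed vector changes by at most $\sqrt{a^{k+1}/m}$ in expected total variation. Averaging over the other sources, some choice of the $m$ draws changes the observed law by at most this amount.

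Do this for each of the at most $2^kN$ sources in turn, with $m=\lceil4^ka^{k+1}N^2/\varepsilon^2\rceil$. Then $P$ is within $\varepsilon$ of a distribution in which all sources are uniform on $m$ values and each node applies a table with at most $a^km^{2^k}$ entries. The class $\mathcal C$ of all such distributions, over all graphs of degree at most $k$, satisfies $\log|\mathcal C|=(N/\varepsilon)^{O(2^k)}$.

*Step 3: estimate.* From $O(\varepsilon^{-2}\log|\mathcal C|)$ samples, the minimum distance estimator returns, with probability $9/10$, a member $\hat P$ of $\mathcal C$ within total variation $3\min_{Q\in\mathcal C}d_{TV}(P,Q)+\varepsilon\le4\varepsilon$ of $P$ (Devroye and Lugosi, 2001, Chapter 6).

By Fano's inequality applied to a maximal coupling, two laws on at most $a^N$ points at distance at most $\delta\le1/2$ have entropies that differ by at most
$$\delta N\log_2a+H_2(\delta).\tag{3}$$
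A conditional mutual information is a signed sum of four entropies. If $\varepsilon$ is a small enough constant times $(\lambda/N)^2$, each such quantity differs by less than $\lambda/2$ between $P$ and $\hat P$. Thresholding at $\lambda/2$ then answers every query correctly. ∎

We now come to the main result. A *statistical query* of tolerance $\tau$ asks for the expectation of an arbitrary $[-1,1]$-valued function of all observed variables, and may be answered with any error up to $\tau$ (Kearns, 1998).

**Theorem 3.** There is a constant $a$ such that the following holds for all even $N\ge6$. Consider the models of the degree-four MAGs $\mathcal L$ and $\mathcal L^+$ that have at most $a$ values per variable, edge strength at least $1/25$, and margin at least $(3N)^{-4}$. Suppose an algorithm decides, correctly with probability at least $2/3$ on every such model, whether $X_n$ and $Y_n$ are adjacent.

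1. If it works from samples in time $T$, then LPN in dimension $N-2$ can be solved with advantage $1/3$ in time $T\cdot\mathrm{poly}(N)$.
2. If it works from statistical queries of tolerance $\tau$, then it needs at least $\tau^22^N/12$ queries.
3. If it works from samples and $N$ is large, then it needs more than $N$ samples, whatever its running time.

*Proof.* Let $t=N-2$. Apply Lemma 4 to the link of Lemma 5(2), and put
$$P_\sigma=K_\sigma\otimes G\otimes R,\qquad P^+=K^+\otimes G\otimes R,$$
where $G$ is the edge model of $\mathcal L$. These are models of $\mathcal L$ and $\mathcal L^+$ respectively, with alphabets of constant size.

By Lemma 2(1), $G$ gives the required strength to the edges of $\mathcal L$, and $K^+$ gives it to the new edge. The factor $R$ gives the required margin to every triple that is m-connected in $\mathcal L$. By Lemma 5(3), any further m-connected triple of $\mathcal L^+$ concerns the pair $(X_n,Y_n)$, and is covered by $K^+$. So the algorithm distinguishes every $P_\sigma$ from $P^+$.

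(1) Apply the map of Lemma 4(2), and append independent samples of $G$ and $R$. This turns a sample of $\Pi_\sigma$ into one of $P_\sigma$, and a sample of $\Pi^+$ into one of $P^+$.

(2) We use the Fourier argument of Blum et al. (1994). For a query $\phi$, let $\psi(\xi,b)$ be its expectation when the map in (1) is applied to $(\xi,b)$. Let $\gamma(\xi)=(\psi(\xi,0)-\psi(\xi,1))/2$. Then $|\gamma|\le1$ and
$$\mathbb E_{P_\sigma}\phi-\mathbb E_{P^+}\phi=\tfrac45\,\mathbb E_\xi\big[\gamma(\xi)(-1)^{\langle\sigma,\xi\rangle}\big].$$
By Parseval's identity, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ keys.

Let the oracle answer $\mathbb E_{P^+}\phi$ whenever that is allowed, and fix the random bits of the algorithm. If it makes at most $r$ queries, its run on $P^+$ is also its run on $P_\sigma$ for all but $r\tau^{-2}$ keys. Averaging over the key and the random bits gives $r\tau^{-2}2^{-t}\ge1/3$.

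(3) The likelihood ratio of $\Pi_\sigma$ to $\Pi^+$ is $1+\frac45(-1)^{b+\langle\sigma,\xi\rangle}$. Under $\Pi^+$, the product of two such ratios has expectation $41/25$ if the keys are equal, and 1 otherwise.

For $m$ samples and a uniformly random key, the $\chi^2$-divergence from $m$ samples of $\Pi^+$ is therefore $2^{-t}((41/25)^m-1)$. For $m\le N$ this is at most $4\cdot0.82^N$, so the total variation distance tends to zero. The map in (1) cannot increase that distance. ∎

One might hope that only a few edges are left in doubt. With weaker quantitative guarantees on the model, however, a constant fraction of all pairs can be.

**Theorem 4.** Consider faithful models of MAGs of degree at most five, with $O(N^2)$ values per variable and edge strength at least $N^{-2}$. Under the LPN assumption, no polynomial-time algorithm can, from samples of every such model, output with probability $2/3$ a graph that contains the true skeleton and has at most $N^2/243$ edges.

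*Proof.* *Step 1: the graph.* Let $N=9n$. Take three directed chains
$$Z_1\to\dots\to Z_n,\qquad B_1\to\dots\to B_{2n},\qquad C_1\to\dots\to C_{2n},$$
and two bidirected paths $U_1\leftrightarrow\dots\leftrightarrow U_n$ and $V_1\leftrightarrow\dots\leftrightarrow V_n$. For each $l\le n$, add nodes $X_l,Y_l$ and the edges
$$B_l\leftarrow U_l\leftarrow Z_l\to V_l\to C_l,\qquad U_l\leftrightarrow X_l\leftarrow C_{n+l},\qquad V_l\leftrightarrow Y_l\leftarrow B_{n+l}.$$
Call this graph $\mathcal H$. It is acyclic, has degree at most five, and no node is an ancestor of another node in its district. So it is a MAG by Lemma 1(2).

Each of the $n^2$ pairs $\rho=(X_i,Y_j)$ is a *D*-sep link with pivots $Z_1,\dots,Z_n$. Let $\mathcal H_\rho$ be $\mathcal H$ with $X_i\leftrightarrow Y_j$ added. Both ends are childless, so as in Lemma 5(1) this is again a MAG, of degree at most five.

*Step 2: the models.* The node $Z_1$ is an ancestor of every node. Let it draw one of the $n^2$ pairs $J$ uniformly, and let every node copy and show $J$. Given $J$, the nodes run a model of Lemma 4 for the link $J$ in $\mathcal H$: the model $K^+$ if $J=\rho$, and $K_\sigma$ otherwise.

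Multiply by the edge model of $\mathcal H$. The result is a model of $\mathcal H_\rho$. By Lemma 2, its edge strength is at least $1/(25n^2)>N^{-2}$.

To make it faithful, multiply by a faithful binary model of $\mathcal H_\rho$ that is within total variation $2^{-N}$ of independent fair bits. Such a model exists because almost all parameters of a DAG with binary variables are faithful (Meek, 1995). Replacing this last factor by fair bits changes the output law of a polynomial-time algorithm by $o(1)$.

*Step 3: the reduction.* Choose $\rho$ uniformly. For each input sample $(\xi,b)$, draw $J$, and replace $b$ by a fresh fair bit if $J=\rho$. Apply the map of Lemma 4(2) for the link $J$. Append $J$, a sample of the edge model, and the fair bits. Run the algorithm on these samples, and accept if its output contains $\rho$ and has at most $n^2/3=N^2/243$ edges.

On samples of $\Pi_\sigma$ we accept with probability at least $2/3-o(1)$. On samples of $\Pi^+$ the generated data are independent of $\rho$, so we accept with probability at most $1/3$. This contradicts the LPN assumption. ∎

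Theorem 3 applies to every learning method, including score-based ones, and holds even when the whole graph is known except for one edge. The corresponding oracle problem takes a single query. Under the LPN assumption, that query can be neither answered from data nor avoided in polynomial time. A running time of $2^{o(N/\log N)}$ would already improve on the best known LPN algorithm.

These are worst-case results for discrete variables, and the constant $a$ has not been optimized. They make no claim about typical parameters or about families such as linear Gaussian models. A *D*-sep link requires a collider that has a child (Claassen et al., 2014, proof of Lemma 10), so there are none at degree two. Whether the hardness in Theorem 3 already occurs at degree three remains open.
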